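\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\univ}{\operatorname{univ}}

\newtheorem{them}{Theorem}[section]
\newtheorem{kor}[them]{Corollary}
\newtheorem{lem}[them]{Lemma}
\newtheorem{prop}[them]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[them]{Definition}
\newtheorem{remark}[them]{Remark}
\newtheorem{bsp}[them]{Example}

\title{The Optimal Order of Universal Bilinear Approximations for Lipschitz Systems and the Limits of Model Order Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated signatures yield bilinear approximations of nonlinear control systems that are universal, meaning that only the output matrix depends on the system. This paper determines how small such approximations can be. We consider control-affine systems on a Banach space with a Lipschitz output and with vector fields that are bounded and Lipschitz together with their first $s-1$ derivatives. The error $\varepsilon$ is uniform over a finite time interval and an $L^2$-ball of controls. For spaces of Rademacher type $p$, we construct a universal bilinear system of order $\exp(O(\varepsilon^{-1/\kappa}))$, where $\kappa=s+1-1/p$. For Lipschitz vector fields and the Euclidean norm, this is $\exp(O(\varepsilon^{-2/3}))$ in every dimension, whereas the unreduced signature needs order $\exp(\Omega(\varepsilon^{-1}))$. Conversely, every infinite-dimensional Banach space carries a single system all of whose bilinear approximations have order $\exp(\Omega(\varepsilon^{-1/\kappa}))$, with $p$ the supremum of the types of the space. Hence, no model order reduction (MOR) method that returns a bilinear system can improve the exponent. Finally, let the state space be $\ell_p^d$ with $1\le p\le 2$ and $d\ge4$, and let the bilinear system be tailored to the nonlinear one. For small $\varepsilon$, the logarithm of the worst-case order is then $d\log(1+\varepsilon^{-1/\kappa}/d)$, up to factors independent of $d$ and $\varepsilon$.
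\end{abstract}
\textbf{Keywords:} Bilinear approximations, signatures, model order reduction, lower bounds, Rademacher type

\noindent\textbf{MSC classification:} 41A46, 46B07, 60L10, 93B11, 93C10

\section{Introduction}

Bilinear systems are convenient surrogates for nonlinear control systems because they are linear in the state. Their drawback is their size. Redmann and Werner \cite{RW} proposed a two-stage remedy. They first replace the nonlinear system by the bilinear system solved by the truncated signature of the control, whose dynamics involve neither the vector fields nor the state dimension. They then shrink this model by model order reduction (MOR). Their approximation theorem is qualitative, so two questions remain. Is there a universal bilinear system that is much smaller than the signature? And how much can be gained afterwards by adapting the model to the given system? We answer both questions in the worst case over systems with Lipschitz coefficients, up to constant factors in the logarithm of the order. The answer depends on the smoothness of the vector fields and on the geometry of the norm in which it is measured.

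\subsection{Existing results and comparison to the present approach}

Approximation by bilinear systems goes back to the 1970s \cite{Krener,Sussmann}. Carleman and Koopman methods \cite{Bruder,Rugh} use a dictionary of functions of the state, which grows with the state dimension. The signature model of \cite{RW} avoids this. It approximates the output uniformly in time on compact sets of controls \cite[Corollary 3.12]{RW}, but the Stone--Weierstrass argument behind it gives no bound on the order.\smallskip

Quantitative results on signatures have appeared since. Minimax rates in the truncation level for smooth functionals of diffusions are proved in \cite{Horvath}, and rates for truncated and discretised signature expansions in \cite{AbiJaber}. These results concern the signature itself and do not compare it with other bilinear systems. Random projections of signatures are studied in \cite{Cuchiero}. Ferrucci, Perr\'ee and Lyons \cite{FPL} ask how many real numbers of piecewise log-signature data must be stored in order to solve all \emph{linear} controlled equations of a given norm. We meet a related storage problem for nonlinear equations, in which bits have to be counted. Kolmogorov widths of reachable sets are estimated in \cite{ZFB}. A static description of the reachable set does not provide dynamics, however, let alone universal ones. We are not aware of earlier matching bounds for the order of bilinear approximations in the setting considered here.\smallskip

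Our exponent $\kappa=s+1-1/p$ is known from a different problem. It is the convergence order of randomized solvers for initial value problems in spaces of type $p$, as shown by Heinrich \cite{Heinrich}; see \cite{HM} for finite dimensions. We take from these works the idea of correcting a Taylor step by one random sample of its remainder. There, the cost is the number of exact evaluations of one right-hand side. Here, the stored information may not depend on the vector fields, it may use only a bounded number of bits per step on average, and it has to be produced by a time-invariant bilinear system driven by an unbounded control. To meet these requirements, we also adapt randomized telescoping sums \cite{RG}, multilevel Picard iterations \cite{EHJK} and Markov chain approximations \cite{KD}. Our lower bounds use two classical facts: the order of a bilinear system bounds the rank of its Hankel matrices \cite{Fliess}, and Hadamard matrices are far from matrices of low rank, see, e.g., \cite{LS}.

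\subsection{Framework and results in a nutshell}

We fix integers $m,s\ge1$ and numbers $L,R,T>0$. On a real Banach space $E$, we study the system $\Sigma$ given by
\begin{align}\label{sys}
\dot x(t)=f_0(x(t))+\sum_{i=1}^m f_i(x(t))u_i(t),\quad x(0)=x_0,\qquad y(t)=c(x(t)),
\end{align}
where $t\in[0,T]$ and $u\in\mathcal U:=\{u:\|u\|_{L^2([0,T];\R^m)}\le R\}$. We write $\Sigma\in\mathcal F^s(E)$ if
\begin{itemize}
\item each $f_i\colon E\to E$ is $s-1$ times Fr\'echet differentiable, and $f_i,Df_i,\dots,D^{s-1}f_i$ are bounded by $L$ and $L$-Lipschitz,
\item $c\colon E\to\R$ is $1$-Lipschitz and $|c(x_0)|\le1$.
\end{itemize}
The case $s=1$ requires no differentiability. A bilinear system of order $r$ has the form
\begin{align}\label{bil}
\dot Z(t)=A_0Z(t)+\sum_{i=1}^mA_iZ(t)u_i(t),\quad Z(0)=Z_0\in\R^r,
\end{align}
with an output $CZ(t)$, $C\in\R^{1\times r}$. Its error is
\[
\|y-CZ\|_\infty:=\sup_{u\in\mathcal U}\sup_{t\in[0,T]}|y(t;u)-CZ(t;u)|.
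\]
Let $r(\varepsilon;\Sigma)$ be the least order at which an error of at most $\varepsilon$ is possible. This is the best that any MOR method can achieve. Its worst case is $r(\varepsilon;E):=\sup_{\Sigma\in\mathcal F^s(E)}r(\varepsilon;\Sigma)$. Further, let $r_{\univ}(\varepsilon;E)$ be the least order of one equation \eqref{bil} that achieves this error for every $\Sigma\in\mathcal F^s(E)$, with only $C$ depending on $\Sigma$. Clearly, $r(\varepsilon;E)\le r_{\univ}(\varepsilon;E)$.

For $1\le p\le2$, we set
\[
\kappa=\kappa(p):=s+1-\frac1p .
\]
Let $E$ be infinite-dimensional and let $p_E$ be the supremum of its types, see Definition \ref{def_type}. If $E$ has type $p_E$, then Theorems \ref{thm_upper} and \ref{thm_lower} give
\begin{align}\label{main1}
\log r(\varepsilon;E)\asymp\log r_{\univ}(\varepsilon;E)\asymp\varepsilon^{-1/\kappa(p_E)}\qquad(\varepsilon\to0).
\end{align}
Otherwise, \eqref{main1} holds up to a factor $\varepsilon^{o(1)}$. For $s=1$, the exponent $1/\kappa$ equals $2/3$ on Hilbert spaces, $p/(2p-1)$ on $L^p(0,1)$ with $1\le p\le2$, and $1$ on $C([0,1])$. The unreduced signature has exponent at least $1$ in all cases (Example \ref{ex_sig}). Thus, it is not optimal unless $s=p_E=1$. Once the right universal system is used, adapting the model to $\Sigma$ gains at most a constant factor in \eqref{main1}.

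Theorem \ref{thm_finite} shows how large the state dimension has to be for this to happen. For $1\le p\le 2$, $d\ge4$ and small $\varepsilon$, we have, uniformly in $d$,
\begin{align}\label{main2}
\log r(\varepsilon;\ell_p^d)\asymp d\log\Big(1+\frac{\varepsilon^{-1/\kappa}}d\Big).
\end{align}

Throughout, $K,K_1\ge1$ denote constants that depend only on $m,s,L,R,T$, and $K$ may change from line to line. We write $|\cdot|_p$ for the $\ell_p$-norm of a vector or tensor, and we measure lengths of paths with $|\cdot|_1$. We set $u_0\equiv1$ and $X(t):=(t,\int_0^tu(t')\dd t')\in\R^{m+1}$. For $u\in\mathcal U$, this path has length at most $\Lambda-1$, where
\[
\Lambda:=1+T+\sqrt{mT}\,R .
\]

\section{Foundations, words and signatures}\label{sec_found}

We begin with the property of the state space that determines the exponent.

\begin{defi}[Type]\label{def_type}
The space $E$ has type $p\in[1,2]$ with constant $\tau\ge1$ if $\Ex\|\sum_j\epsilon_jx_j\|^p\le\tau^p\sum_j\|x_j\|^p$ for all finite families $(x_j)$ in $E$, where the $\epsilon_j$ are independent uniform signs.
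\end{defi}

Every space has type $1$. Hilbert spaces have type $2$, and $\ell_p^d$ has type $p$ for $1\le p\le 2$, in each case with $\tau=1$. If $E$ has type $p$ and $\eta_1,\dots,\eta_k$ are independent centered random vectors with $\|\eta_j\|\le a$, then \cite[Proposition 9.11]{LT} gives
\begin{align}\label{type}
\Ex\|\eta_1+\dots+\eta_k\|\le2\tau ak^{1/p}.
\end{align}

\begin{them}[Maurey--Pisier \cite{MP}]\label{thm_MP}
Let $E$ be infinite-dimensional and $p=p_E$. For every $n$, there are $e_1,\dots,e_{2n}\in E$ with
\begin{align}\label{MP}
\tfrac12|\sigma|_p\le\Big\|\sum_{j=1}^{2n}\sigma_je_j\Big\|\le|\sigma|_p\quad\text{for all }\sigma\in\R^{2n}.
\end{align}
\end{them}

For an absolutely continuous path $\gamma$ in $\R^{m+1}$, let $\gamma^{(0)}_{a,b}=1$ and
\[
\gamma^{(j)}_{a,b}=\int_{a<t_1<\dots<t_j<b}\dd\gamma(t_1)\otimes\dots\otimes\dd\gamma(t_j).
\]
The signature model of \cite{RW} is the bilinear system solved by $S^N_{0,t}(X)=(X^{(j)}_{0,t})_{j=0}^N$. Its order is $n_N=\sum_{j=0}^N(m+1)^j$.

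\begin{bsp}\label{ex_sig}
Let $a\in E$ be a unit vector and consider $\dot x=Lau_1$, $x_0=0$, $y=\|x\|$. This system lies in $\mathcal F^s(E)$ for every $s$. For the constant controls $u=(\vartheta,0,\dots,0)$ with $|\vartheta|\le R/\sqrt T$, we have $y(T)=LT|\vartheta|$, while $CS^N_{0,T}(X)$ is a polynomial of degree at most $N$ in $\vartheta$. By Bernstein's theorem on the approximation of $|\vartheta|$ \cite{Bernstein}, the error is at least $1/(KN)$. For small $\varepsilon$, the signature model therefore needs order $n_N\ge2^{1/(K\varepsilon)}$.
\end{bsp}

We will replace $X$ by a lattice path. Let $\mathbf e_0,\dots,\mathbf e_m$ be the unit vectors of $\R^{m+1}$. A \emph{word} $w=w_1\cdots w_n$ of length $|w|=n$ is a sequence of letters from $\{\pm\mathbf e_0,\dots,\pm\mathbf e_m\}$. We identify it with the polygon $\gamma\colon[0,n]\to\R^{m+1}$ that starts at zero and has $\dot\gamma=w_i$ on $(i-1,i)$. The inverse word is $w^{-1}=(-w_n)\cdots(-w_1)$. Given $\Sigma\in\mathcal F^s(E)$ and a mesh size $h>0$, let $\Phi_w(z)$ be the terminal value of the solution of $\dot z_t=h\sum_{i=0}^mf_i(z_t)\dot\gamma_i(t)$ that starts at $z$. Uniqueness of solutions and Gronwall's lemma yield
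\begin{align}\label{flow}
\Phi_{ww'}=\Phi_{w'}\circ\Phi_w,\quad\Phi_{w^{-1}}=\Phi_w^{-1},\quad\|\Phi_w(z)-z\|\le Lh|w|,\quad\operatorname{Lip}\Phi_w\le\ee^{Lh|w|}.
\end{align}

Let $S(w)=(S^{(j)}(w))_{j=0}^s$ be the signature of the polygon $w$, truncated at level $s$. Chen's identity states that $S(ww')=S(w)S(w')$ in the truncated tensor algebra, and the elements $S(w)$ form a finitely generated nilpotent group \cite[Chapter 7]{FV}. Let $\Gamma_n:=\{S(w):|w|\le n\}$. By the theorem of Bass and Guivarc'h \cite{Bass,Guivarch}, there is an integer $\varrho=\varrho(m,s)$ with
\begin{align}\label{growth}
K^{-1}(n+1)^\varrho\le\#\Gamma_n\le K(n+1)^\varrho\quad\text{for all }n\ge0.
\end{align}
For $s=1$, the group is $\mathbb Z^{m+1}$ and \eqref{growth} is elementary. The next lemma says that a short detour steers any signature into a set of bounded size.

\begin{lem}\label{lem_net}
For every integer $M\ge1$, there is a set $\mathcal N\subset\Gamma_{2M}$ with $\#\mathcal N\le K$ such that, for each $g\in\Gamma_{2M}$, some word $\rho(g)$ satisfies $|\rho(g)|\le M$ and $gS(\rho(g))\in\mathcal N$.
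\end{lem}
\begin{proof}
See Appendix \ref{app_net}.
\end{proof}

We also need a Taylor formula whose remainder is an average. Set $V_{(i)}=f_i$ and $V_{(i,I)}=(DV_I)f_i$ for multi-indices $I$ of length at most $s-1$. For $1\le j\le s$, let $V_j(z)$ be the linear map that sends $\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_j}$ to $V_{(i_1,\dots,i_j)}(z)$. Each $V_j$ is bounded by $K$ and $K$-Lipschitz in $z$. Given $M$ and $\delta:=Mh$, we define
\[
P(z,g):=\sum_{j=1}^sh^jV_j(z)g^{(j)},\qquad G(z,\xi):=\delta^s\Big(V_s\big(z+\delta V_1(z)a\big)-V_s(z)\Big)b
\]
for $g\in\Gamma_{3M}$ and $\xi=(a,b)$ in the set
\[
\Xi:=\{(a,b)\in\R^{m+1}\times(\R^{m+1})^{\otimes s}:|a|_1\le3,\ |b|_1\le3^s\}.
\]
If $\delta\le4\Lambda$, the bounds on the $V_j$ imply
\begin{align}\label{PG}
\operatorname{Lip}P(\cdot,g)+\operatorname{Lip}G(\cdot,\xi)\le K_1\delta,\quad G(z,0)=0,\quad\|G(z,\xi)-G(z,\xi')\|\le K\delta^{s+1}|\xi-\xi'|_1.
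\end{align}
For a word $\pi$ and $1\le i\le|\pi|$, let $\pi_{<i}$, $\pi_{\ge i}$ and $\pi_{>i}$ be the subwords at the indicated positions, and set
\[
\xi(\pi,i):=\Big(M^{-1}S^{(1)}(\pi_{<i}),\ 3M^{1-s}\big(S^{(s)}(\pi_{\ge i})-S^{(s)}(\pi_{>i})\big)\Big).
\]
For $i>|\pi|$, we set $\xi(\pi,i):=0$. These quantities do not depend on $\Sigma$.

\begin{lem}\label{lem_taylor}
Let $\delta=Mh\le4\Lambda$, $h\le\delta^2$ and $|\pi|\le3M$. Then, $\xi(\pi,i)\in\Xi$ for all $i$, and for all $z\in E$,
\[
\Big\|\Phi_\pi(z)-z-P(z,S(\pi))-\frac1{3M}\sum_{i=1}^{3M}G(z,\xi(\pi,i))\Big\|\le K\delta^{s+2}.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app_taylor}.
\end{proof}

\section{Universal bilinear approximations of optimal order}

The construction has two parts. Section \ref{sec_real} shows that a bilinear system can simulate any randomized procedure that reads a lattice path once and has finite memory. Section \ref{sec_sketch} designs such a procedure with as little memory as possible.

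\subsection{From automata to bilinear systems}\label{sec_real}

\begin{defi}[Automaton]
An automaton consists of a finite set $Q$ of states, a probability vector $\mu$ on $Q$ and a stochastic matrix $\Pi_a$ on $Q$ for each letter $a$. We put $\Pi_w=\Pi_{w_1}\cdots\Pi_{w_n}$. The state $q(w)$ after reading $w$ is a random element of $Q$ with law $\mu^\top\Pi_w$.
\end{defi}

\begin{prop}\label{prop_real}
Let $0<h\le1$ and let an automaton be given. There is an equation \eqref{bil} of order at most $\#Q\,(K/h)^{m+1}$, depending only on the automaton and on $h,m,R,T$, with the following properties.
\begin{itemize}
\item[(a)] $Z(t;u)$ is a probability vector for $t\in[0,T]$ and $u\in\mathcal U$, and $\|A_i\|_{\ell_1\to\ell_1}\le4/h$ for all $i$.
\item[(b)] Suppose that $\Sigma\in\mathcal F^s(E)$ and that points $x_q\in E$, $q\in Q$, satisfy $\Ex\|\Phi_w(x_0)-x_{q(w)}\|\le\eta$ whenever $h|w|\le\Lambda$. Then, $\|y-CZ\|_\infty\le\eta+Kh^{1/6}$ for some $C$ with entries bounded by $K$.
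\end{itemize}
\end{prop}

\begin{proof}
\textbf{Step 1: Polynomial rounding.} Let $n=\lceil\Lambda/h\rceil$ and $\beta_j(\vartheta)=\binom{2n}j\vartheta^j(1-\vartheta)^{2n-j}$. For $v\in\{-n,\dots,n\}^{m+1}$ and $\zeta\in\R^{m+1}$, we define
\[
b_v(\zeta):=\prod_{i=0}^m\beta_{n+v_i}\Big(\frac12+\frac{\zeta_i}{2nh}\Big).
\]
If $|\zeta|_1\le\Lambda$, then $b(\zeta)=(b_v(\zeta))_v$ is a probability distribution. Under it, $hv$ has mean $\zeta$ and each coordinate has variance at most $nh^2/2$. Hence, $\Ex|hv-\zeta|_1\le K\sqrt h$. With $\beta_{-1}=\beta_{2n+1}=0$, we have
\[
\beta_j'=(2n-j+1)\beta_{j-1}+(2j-2n)\beta_j-(j+1)\beta_{j+1}.
\]
Thus, $\partial_ib=B_ib$ for constant matrices $B_i$ whose absolute column sums are at most $2/h$. For each $v$, we fix a word $w(v)$ of length $|v|_1$ whose letters add up to $v$.

\textbf{Step 2: The bilinear system.} Let $t_1<t_2<\dots$ be the points of a Poisson process of rate $\lambda=h^{-1/3}$, and let $t_0=0$. At time $t_j\le T$, we draw $v^j$ from $b(X(t_j)-X(t_{j-1}))$ and feed the word $w(v^j)$ to the automaton. Let $q_t$ be the state of the automaton at time $t$, and let $J$ be the number of Poisson points up to $t$. We define the probability vector
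\[
Z_{q,v}(t):=\Ex\big[\mathbf 1_{\{q_t=q\}}\,b_v(X(t)-X(t_J))\big].
\]
The last point $t_J$ has density $\lambda\ee^{-\lambda(t-t')}$ at $t'\in(0,t)$. Given $t_J=t'$, the earlier points form a Poisson process on $[0,t')$. Therefore,
\begin{align*}
Z_{q,v}(t)={}&\ee^{-\lambda t}\mu_qb_v(X(t))\\
&+\int_0^t\lambda\ee^{-\lambda(t-t')}b_v(X(t)-X(t'))\sum_{q',v'}\Pi_{w(v')}(q',q)Z_{q',v'}(t')\dd t'.
\end{align*}
It follows that $Z$ is absolutely continuous, that $Z_{q,v}(0)=\mu_qb_v(0)$ and that
\[
\dot Z_{q,v}=-\lambda Z_{q,v}+\lambda b_v(0)\sum_{q',v'}\Pi_{w(v')}(q',q)Z_{q',v'}+\sum_{i=0}^mu_i\sum_{v'}B_i(v,v')Z_{q,v'}.
\]
This is an equation \eqref{bil} of order $\#Q\,(2n+1)^{m+1}$. Since $2\lambda+2/h\le4/h$, we obtain (a).

\textbf{Step 3: The error.} We replace $x_q$ by $x_0$ whenever $\|x_q-x_0\|>2L\Lambda$. By \eqref{flow}, this preserves the assumption in (b). The entries $C_{q,v}:=c(x_q)$ are then bounded by $K$, and $CZ(t)=\Ex\,c(x_{q_t})$. It remains to estimate $\Ex\|x(t)-x_{q_t}\|$.

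The Poisson points divide $[0,t]$ into intervals $I_1,\dots,I_{J+1}$. Let $\ell_j$ be the length of $X$ on $I_j$, so that $\ell_j^2\le|I_j|\int_{I_j}|\dot X|_1^2$. The interval containing a fixed time has expected length at most $2/\lambda$. With $\omega_j:=|hv^j-X(t_j)+X(t_{j-1})|_1$, we find
\begin{align}\label{poisson}
\Ex\sum_{j=1}^{J+1}\ell_j^2\le\frac2\lambda\int_0^T|\dot X|_1^2\le Kh^{1/3},\qquad\Ex\sum_{j=1}^J\omega_j\le K\lambda T\sqrt h\le Kh^{1/6}.
\end{align}
The event $\{\sum_j\omega_j>1\}$ has probability at most $Kh^{1/6}$, and $\|x(t)-x_{q_t}\|\le3L\Lambda$ always holds. Outside this event, the word $W=w(v^1)\cdots w(v^J)$ satisfies $h|W|\le\Lambda$. A solution that starts at $z$ and is driven by a path of length $\ell$ and increment $\zeta$ ends within $L^2\ell^2$ of $z+V_1(z)\zeta$. Consequently,
\[
\|x(t_j)-\Phi_{w(v^j)}(x(t_{j-1}))\|\le L^2\ell_j^2+L^2(\ell_j+\omega_j)^2+L\omega_j\le K(\ell_j^2+\omega_j).
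\]
We propagate these errors by \eqref{flow} and obtain
\[
\|x(t)-\Phi_W(x_0)\|\le K\sum_{j=1}^J(\ell_j^2+\omega_j)+L\ell_{J+1}.
\]
By \eqref{poisson}, the right-hand side has mean at most $Kh^{1/6}$. Given the Poisson points and the $v^j$, the state $q_t$ has the law of $q(W)$. Passing from $\Phi_W(x_0)$ to $x_{q_t}$ therefore adds at most $\eta$.
\end{proof}

\subsection{An automaton that summarizes the control}\label{sec_sketch}

We cut the path into $k$ pieces and store a bounded number of bits per piece on average. The mesh size enters the number of states only polynomially.

\begin{prop}\label{prop_sketch}
Let $k\ge1$ be an integer, $0<\ell\le2\Lambda$ and $0<h\le\min\{1,(\ell/k)^2\}$. There is an automaton with at most $\ee^{Kk}h^{-K}$ states, depending only on $k,\ell,h,m,s$, with the following property. If $E$ has type $p$ with constant $\tau$ and $\Sigma\in\mathcal F^s(E)$, then there are maps $\psi_q\colon E\to E$, $q\in Q$, such that
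\begin{align}
\Ex\|\Phi_w(z)-\psi_{q(w)}(z)\|&\le K\tau\ell^{s+1}k^{-\kappa(p)},\label{mean}\\
\|\Phi_w(z)-\psi_{q(w)}(z)\|&\le K\ell^{s+1}\quad\text{almost surely}\label{sure}
\end{align}
for all $z\in E$ and all words with $h|w|\le\ell$.
\end{prop}

\begin{proof}
Let $M=\lceil\ell/(kh)\rceil$ and $\delta=Mh$. Since $h\le\sqrt h\le\ell/k$, we have $\ell/k\le\delta\le2\ell/k$ and $h\le\delta^2$. In particular, $k\delta\le4\Lambda$, and \eqref{PG} and Lemma \ref{lem_taylor} apply.

\textbf{Step 1: Inserting detours.} We write $w=w^1\cdots w^Jw^*$ with $|w^j|=M$, $|w^*|<M$ and $J\le k$. Starting from the empty word $\rho_0$, we use Lemma \ref{lem_net} to define
\[
\rho_j:=\rho\big(S(\rho_{j-1}^{-1}w^j)\big),\qquad\pi_j:=\rho_{j-1}^{-1}w^j\rho_j,\qquad\pi_*:=\rho_J^{-1}w^*.
\]
These words have length at most $3M$, and $\nu_j:=S(\pi_j)$ lies in $\mathcal N$. Let $z_0=z$ and $z_j=\Phi_{\pi_j}(z_{j-1})$. The detours cancel by \eqref{flow}, so that $\Phi_w(z)=\Phi_{\pi_*}(z_J)$ holds exactly.

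\textbf{Step 2: Sampling the remainders.} For $1\le j\le k$ and $n\ge1$, we take independent random variables $i_j$ and $l_{j,n}$. Here, $i_j$ is uniform on $\{1,\dots,3M\}$, and
\[
\Pb(l_{j,n}=l)=2^{-n-l}\quad(l\ge1),\qquad\Pb(l_{j,n}=0)=1-2^{-n}.
\]
For $j\le J$, let $\xi_j:=\xi(\pi_j,i_j)$. For $\xi\in\Xi$ and $l\ge1$, let $[\xi]_l\in\Xi$ arise by rounding each coordinate towards zero to a multiple of $2^{-l}$, and let $[\xi]_0:=0$. Then, $|[\xi]_l-\xi|_1\le K2^{-l}$, and $[\xi]_l$ determines all coarser roundings. We set $G_{j,n}:=0$ if $l_{j,n}=0$ and
\[
G_{j,n}(x):=2^{n+l}\big(G(x,[\xi_j]_l)-G(x,[\xi_j]_{l-1})\big)\quad\text{if }l_{j,n}=l\ge1.
\]
By \eqref{PG} and a telescoping sum, every fixed $x\in E$ satisfies
\begin{align}\label{unbiased}
\|G_{j,n}(x)\|\le K2^n\delta^{s+1},\qquad\Ex[G_{j,n}(x)\mid i_j]=G(x,\xi_j).
\end{align}
We now define, by recursion on $j=0,\dots,J$ and for all $n\ge1$ at once,
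\begin{align}\label{picard}
z_j^n:=z+\sum_{i=1}^j\Big(P(z_{i-1}^{n+1},\nu_i)+G_{i,n}(z_{i-1}^{n+1})\Big),\qquad\hat z:=z_J^1+P(z_J^1,S(\pi_*)).
\end{align}
This is a Picard iteration in which $n=1$ is the last sweep and earlier sweeps use fewer samples. Each sweep has its own randomness, which allows us to apply \eqref{type}.

\textbf{Step 3: The error of $\hat z$.} Let
\[
\eta_i:=G(z_{i-1},\xi_i)-\Ex\,G(z_{i-1},\xi_i),\qquad\eta_{i,n}:=G_{i,n}(z_{i-1}^{n+1})-G(z_{i-1}^{n+1},\xi_i).
\]
By Lemma \ref{lem_taylor}, $z_i-z_{i-1}$ differs from $P(z_{i-1},\nu_i)+G(z_{i-1},\xi_i)-\eta_i$ by at most $K\delta^{s+2}$. We sum over $i$, subtract the result from \eqref{picard} and use \eqref{PG}. This gives
\begin{align}\label{err}
\|z_j^n-z_j\|\le\Big\|\sum_{i=1}^j\eta_i\Big\|+\Big\|\sum_{i=1}^j\eta_{i,n}\Big\|+K\delta^{s+1}+K_1\delta\sum_{i=0}^{j-1}\|z_i^{n+1}-z_i\|.
\end{align}
The $z_i$ are deterministic, so the $\eta_i$ are independent, centered and bounded by $K\delta^{s+1}$. Next, we condition on all $i_j$ and on all $l_{j,n'}$ with $n'>n$. This fixes the points $z_i^{n+1}$. By \eqref{unbiased}, the vectors $\eta_{1,n},\dots,\eta_{J,n}$ are then independent, centered and bounded by $K2^n\delta^{s+1}$. Hence, \eqref{type} and \eqref{err} show that $\mathcal E_j^n=\Ex\|z_j^n-z_j\|$ satisfies
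\begin{align}\label{rec}
\mathcal E_j^n\le2^n\alpha+K_1\delta\sum_{i=0}^{j-1}\mathcal E_i^{n+1}
\end{align}
with $\alpha=K\tau k^{1/p}\delta^{s+1}$. If we use the triangle inequality instead of \eqref{type}, we obtain \eqref{rec} for $\mathcal E_j^n=\|z_j^n-z_j\|$ with $\alpha=Kk\delta^{s+1}$, for all values of the random variables. In both cases, induction on $j$ yields
\[
\mathcal E_j^n\le2^n\alpha(1+2K_1\delta)^j\quad\text{for all }n\ge1,
\]
and thus $\mathcal E_J^1\le K\alpha$. Lemma \ref{lem_taylor} for $\pi_*$ and \eqref{PG} give $\|\hat z-\Phi_w(z)\|\le K\|z_J^1-z_J\|+K\delta^{s+1}$. We conclude that
\begin{align}\label{two}
\Ex\|\hat z-\Phi_w(z)\|\le K\tau k^{1/p}\delta^{s+1},\qquad\text{and always}\quad\|\hat z-\Phi_w(z)\|\le Kk\delta^{s+1}.
\end{align}

The variables $Y_j:=\sum_{n\ge1}(n+l_{j,n})\mathbf 1_{\{l_{j,n}\ge1\}}$ are independent with mean $4$ and variance at most $\sum_{n,l\ge1}(n+l)^22^{-n-l}<\infty$. By Chebyshev's inequality, $Y_1+\dots+Y_k>5k$ has probability at most $K/k$. On this event, we replace all $l_{j,n}$, and with them all $Y_j$, by zero. The second bound in \eqref{two} remains true, and it shows that the mean error grows by at most $K\delta^{s+1}$. Therefore, we may assume that \eqref{two} holds and that $\sum_jY_j\le5k$ always. As $\delta\le2\ell/k$, we obtain \eqref{mean} and \eqref{sure} once the map $z\mapsto\hat z$ is determined by the state of an automaton.

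\textbf{Step 4: Counting states.} The initial state records the array $(l_{j,n})$. We can encode it by writing each pair $(n,l_{j,n})$ with $l_{j,n}\ge1$ as $n$ zeros followed by $l_{j,n}$ ones, and by closing each $j$ with a separator. This takes at most $6k$ symbols, so there are at most $3^{6k+1}$ arrays. For each completed piece, the automaton stores $\nu_j$ and $[\xi_j]_{Y_j}$. Given the array, this pair has at most $K2^{KY_j}$ values. Altogether, the permanent memory has at most $\ee^{Kk}$ values.

While reading $w^j$, the automaton also keeps a working memory. It contains $i_j$, the length of $\rho_{j-1}$, the current position in $\pi_j$ and the signature of the part of $\pi_j$ seen so far. It also contains the signatures of the prefixes of $\pi_j$ of lengths $i_j-1$ and $i_j$, once these have been seen. By \eqref{growth} and $M\le4\Lambda/h$, the working memory has at most $Kh^{-K}$ values.

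At the end of $w^j$, the current signature determines $\rho_j$. Within the same transition, the automaton processes the letters of $\rho_j$, computes $\nu_j$ and $\xi_j$ by Chen's identity, and stores $\nu_j$ and $[\xi_j]_{Y_j}$. It then clears the working memory, draws $i_{j+1}$ if $j<k$, and processes $\rho_j^{-1}$. After $kM$ letters, it ignores further input. None of this involves $\Sigma$. Since $l_{j,n}\le Y_j$, the state $q(w)$ determines all $\nu_j$ and $G_{j,n}$ as well as $S(\pi_*)$. It therefore determines the map $\psi_{q(w)}\colon z\mapsto\hat z$ in \eqref{picard}.
\end{proof}

\subsection{Universal approximation with a rate}

\begin{them}[Universal upper bound]\label{thm_upper}
For every integer $k\ge1$, there is an equation \eqref{bil} of order at most $\ee^{Kk}$, depending only on $k,m,s,R,T$, with the following property. For every Banach space $E$ of type $p$ with constant $\tau$ and every $\Sigma\in\mathcal F^s(E)$, there is a matrix $C$ with
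\[
\|y-CZ\|_\infty\le K\tau k^{-\kappa(p)}.
\]
In particular, $\log r_{\univ}(\varepsilon;E)\le K(\tau/\varepsilon)^{1/\kappa(p)}$ for $0<\varepsilon\le1$.
\end{them}

\begin{proof}
We apply Proposition \ref{prop_sketch} with $\ell=\Lambda$ and $h=k^{-6(s+1)}$, followed by Proposition \ref{prop_real} with $x_q=\psi_q(x_0)$. We have $h^{1/6}\le k^{-\kappa}$, and powers of $1/h$ are absorbed into $\ee^{Kk}$.
\end{proof}

The same equation serves all spaces and all types. It can also be placed inside the framework of \cite{RW}: the rate is attained by a reduction of the signature model that is chosen before the nonlinear system is known.

\begin{kor}\label{cor_sig}
In Theorem \ref{thm_upper}, the equation can be chosen such that its solution is $\mathcal VS^N_{0,t}(X)$, where $N\le Kk^{6(s+1)}$ and the matrix $\mathcal V$ does not depend on $E$ or $\Sigma$.
\end{kor}

\begin{proof}
Take the system $Z$ of order $r$ constructed above. We expand $Z=\sum_{j\ge0}Z^j$, where $Z^0\equiv Z_0$ and $\dot Z^j=\sum_{i=0}^mA_iZ^{j-1}u_i$ with $Z^j(0)=0$ for $j\ge1$. Each $Z^j(t)$ is a fixed linear function of $X^{(j)}_{0,t}$. By Proposition \ref{prop_real} (a), $|Z^j(t)|_1\le(4\Lambda/h)^j/j!\le2^{-j}$ for $j\ge N:=\lceil8\ee\Lambda/h\rceil$. The vector $(Z^0,\dots,Z^N)$ solves a bilinear system of order $(N+1)r\le\ee^{Kk}$. Its output $C\sum_{j\le N}Z^j$ differs from $CZ$ by at most $K2^{-N}\le Kh$.
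\end{proof}

\begin{remark}
In \cite[Corollary 3.12]{RW}, the coefficients on $\R^d$ are locally Lipschitz and satisfy a one-sided growth condition. All trajectories with $u\in\mathcal U$ then stay in one ball \cite[proof of Lemma 3.1]{RW}. Composing the coefficients with the metric projection onto this ball does not change the output. After scaling each output component, we obtain systems in $\mathcal F^1(\ell_2^d)$. Thus, Theorem \ref{thm_upper} gives order $\exp(O(\varepsilon^{-2/3}))$ for all these systems, on bounded rather than only compact sets of controls. The constant depends on the bounds and Lipschitz constants on the ball. For discretized partial differential equations, these may grow with $d$.
\end{remark}

\section{Limits of MOR}

In this section, all matrices in \eqref{bil} may depend on $\Sigma$ and may be arbitrarily large. The lower bounds therefore apply to every method that returns a bilinear system.

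\subsection{Systems with large Hankel rank}\label{sec_hard}

A Hadamard matrix $H$ of size $N$ has entries $\pm1$ and satisfies $H^\top H=NI$. Such matrices exist whenever $N$ is a power of two.

\begin{lem}\label{lem_rank}
Let $u^{i,j}\in\mathcal U$, $1\le i,j\le N$, be controls that depend only on $i$ before some time $t_*$ and only on $j$ afterwards. Suppose that $y(T;u^{i,j})=\eta H_{ij}$ for a Hadamard matrix $H$ and some $\eta>0$. Then, $r(\eta/2;\Sigma)\ge3N/4$.
\end{lem}

\begin{proof}
Consider a bilinear system of order $r$ with error at most $\eta/2$, and let $F_{ij}=CZ(T;u^{i,j})$. The state at time $t_*$ depends only on $i$, and the fundamental solution from $t_*$ to $T$ depends only on $j$. Hence, $F$ has rank at most $r$. Every unit vector $v\in\ker F$ satisfies $|(\eta H-F)v|_2^2=\eta^2N$. Summing over an orthonormal basis of $\ker F$ gives $(N-r)\eta^2N\le\sum_{i,j}(\eta H_{ij}-F_{ij})^2\le\eta^2N^2/4$.
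\end{proof}

We use two directions of $E$ to keep track of time and of the integrated control. Let $a_0,a_1\in E$ and $a_0^*,a_1^*\in E^*$ be a biorthogonal system of vectors and functionals of norm one. If $\dim E\ge2$, it exists by Auerbach's lemma and the Hahn--Banach theorem. The subspace $E_0:=\ker a_0^*\cap\ker a_1^*$ serves as a memory.

\begin{prop}\label{prop_hard}
There is $\theta\in(0,1]$, depending only on $s,L,R,T$, with the following property. Suppose that $e_1,\dots,e_{2n}\in E_0$ satisfy \eqref{MP} for some $p\in[1,2]$, and let $l\ge1$ be an integer. Then, there is $\Sigma\in\mathcal F^s(E)$ with
\[
r(\varepsilon;\Sigma)\ge\tfrac34\,2^{nl}\quad\text{for all }\varepsilon\le\theta\,2^{-l}n^{-\kappa(p)}.
\]
\end{prop}

\begin{proof}
\textbf{Step 1: The vector fields.} We fix a nonzero $\varphi\in C_c^\infty((0,1))$ with $0\le\varphi\le1$, and $\chi\in C_c^\infty((1,4))$ with $\chi(v)=v-2$ on $[2,3]$. With $\delta=T/(2n+1)$, we define $g_n\colon\R^2\to E_0$ by
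\[
g_n(t,v):=\delta^s\chi(v/\delta)\sum_{j=1}^{2n}\varphi(t/\delta-j)\,e_j.
\]
The summands have disjoint supports, so the derivatives of $g_n$ of order $i\le s$ are bounded by $K\delta^{s-i}$. Let $b:=R/(\sqrt T\max\{2,\sup|\varphi'|\})$. We set $x_0=0$, $f_2=\dots=f_m=0$ and
\begin{align}\label{hard}
f_0(x)=\frac L2a_0+\theta_0\,g\Big(\frac{2a_0^*(x)}L,\frac{a_1^*(x)}{Lb}\Big),\qquad f_1(x)=La_1,
\end{align}
where $g=g_n$. For a small $\theta_0=\theta_0(s,L,R,T)>0$, these fields satisfy the bounds required in $\mathcal F^s(E)$.

\textbf{Step 2: The controls.} For $\sigma\in[0,1]^{2n}$, let $v_\sigma(t)=2t$ on $[0,\delta]$ and
\[
v_\sigma(t)=\delta\big(2+\sigma_j\varphi(t/\delta-j)\big)\quad\text{on }[j\delta,(j+1)\delta],\quad j=1,\dots,2n.
\]
The control $u_\sigma=(b\dot v_\sigma,0,\dots,0)$ lies in $\mathcal U$. Since $g$ takes values in $E_0$, its argument in \eqref{hard} equals $(t,v_\sigma(t))$ along the solution. Therefore,
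\begin{align}\label{terminal}
x(T;u_\sigma)=\frac{LT}2a_0+2Lb\delta\,a_1+\theta_0\|\varphi\|_{L^2}^2\,\delta^{s+1}\sum_{j=1}^{2n}\sigma_je_j.
\end{align}

\textbf{Step 3: The output.} An $\ell_1$-ball of radius $2^{-l}n/6$ in $\R^n$ has volume $(2^{-l}n/3)^n/n!\le2^{-nl}$. A maximal separated subset of $[0,1]^n$ thus contains a set $\mathcal S$ of $2^{nl}$ points with pairwise $\ell_1$-distances at least $2^{-l}n/6$. On $\R^{2n}$, we have $|\sigma|_p\ge(2n)^{1/p-1}|\sigma|_1$. By \eqref{MP} and \eqref{terminal}, the states $x(T;u_\sigma)$ with $\sigma\in\mathcal S\times\mathcal S$ have distance at least $2\eta$ from each other and from $0$, where $\eta:=2\theta\,2^{-l}n^{-\kappa}$ and $\theta$ is small enough.

Let $H$ be a Hadamard matrix indexed by $\mathcal S$. We prescribe
\[
c(0)=0,\qquad c\big(x(T;u_{(\sigma',\sigma'')})\big)=\eta H_{\sigma'\sigma''}\quad(\sigma',\sigma''\in\mathcal S).
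\]
This function is $1$-Lipschitz, and it extends to a $1$-Lipschitz function on $E$ \cite{McShane}. Lemma \ref{lem_rank} with $t_*=(n+1)\delta$ gives the claim.
\end{proof}

\subsection{Infinite-dimensional state spaces}

In infinite dimensions, all scales fit into one system.

\begin{them}[Lower bound for a single system]\label{thm_lower}
Let $E$ be infinite-dimensional. There is one system $\Sigma\in\mathcal F^s(E)$ such that
\[
\log r(\varepsilon;\Sigma)\ge K^{-1}\varepsilon^{-1/\kappa(p_E)}\quad\text{for all }0<\varepsilon\le K^{-1}.
\]
\end{them}

\begin{proof}
The space $E$ is isomorphic to $E_0\oplus\R^2$, so $E_0$ has the same types as $E$. By Theorem \ref{thm_MP}, the maps $g_n$ can be defined for all $n$ with $p=p_E$. For $i\ge1$, let $n_i=(5^i-1)/2$, which corresponds to $\delta_i=5^{-i}T$. We use \eqref{hard} with $g=\sum_ig_{n_i}$. The summands are supported in the disjoint strips $\{\delta_i<v<4\delta_i\}$. Hence, all derivatives of the partial sums up to order $s$ are bounded by $K$, and those up to order $s-1$ converge uniformly. The vector fields are therefore admissible for small $\theta_0$.

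Consider the controls $u_\sigma$ at scale $i$, with $l=1$. After time $\delta_i$, we have $v_\sigma\in[2\delta_i,3\delta_i]$, so only $g_{n_i}$ acts. Before that time, the other summands contribute a vector in $E_0$ that does not depend on $\sigma$. Thus, \eqref{terminal} holds up to this vector, and the terminal states at scale $i$ are still $2\eta_i$-separated from each other and from $0$, where $\eta_i=\theta n_i^{-\kappa}$. For terminal states at scales $i<i'$, the values of $a_1^*$ differ by $2Lb(\delta_i-\delta_{i'})\ge LbT/(3n_i)$. Since $\kappa\ge1$, this is at least $2\eta_i$ after decreasing $\theta$. The prescriptions for $c$ at all scales are therefore jointly $1$-Lipschitz and have a common extension.

By Lemma \ref{lem_rank}, $r(\varepsilon;\Sigma)\ge\frac342^{n_i}$ whenever $\varepsilon\le\eta_i/2$. We choose the largest such $i$ and use $n_{i+1}\le6n_i$.
\end{proof}

\begin{kor}\label{cor_exp}
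For every infinite-dimensional Banach space $E$,
\[
\lim_{\varepsilon\to0}\frac{\log\log r(\varepsilon;E)}{\log(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{\log\log r_{\univ}(\varepsilon;E)}{\log(1/\varepsilon)}=\frac1{s+1-1/p_E}.
\]
If $E$ has type $p_E$, then \eqref{main1} holds, with constants that also depend on the type constant.
\end{kor}

\begin{proof}
Combine Theorem \ref{thm_lower} with Theorem \ref{thm_upper} for each type $p$ of $E$.
\end{proof}

\subsection{Dependence on the state dimension}

In low dimensions, a tailored model can store the state instead of a summary of the control. Rounding the state after every small step would lead to a bound of the form $d\log(1/\varepsilon)$. The sharp bound requires a combination of both kinds of memory.

\begin{them}\label{thm_finite}
Let $1\le p\le2$, $d\ge4$, $0<\varepsilon\le K^{-1}$ and $k:=\varepsilon^{-1/\kappa(p)}$. Then,
\[
K^{-1}d\log(1+k/d)\le\log r(\varepsilon;\ell_p^d)\le K\,d\log(1+k/d).
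\]
\end{them}

\begin{proof}
\textbf{Step 1: Lower bound.} For small $\varepsilon$, we have $k':=\theta k\ge4$. Let
\[
n=\min\{\lfloor(d-2)/2\rfloor,\lfloor k'/2\rfloor\},\qquad l=\lfloor\log_2(k'/n)\rfloor\ge1.
\]
We take coordinate vectors for $a_0,a_1,e_1,\dots,e_{2n}$. Since $2^l\le\theta k/n\le\theta(k/n)^\kappa$, Proposition \ref{prop_hard} applies and gives $\log r(\varepsilon;\ell_p^d)\ge nl\log(3/2)$. With $d'=\min\{d,k'\}$, we have $d'/5\le n\le d'$ and $1+k'/n\le5^l$. Hence,
\[
nl\log5\ge\frac{d'}5\log\Big(1+\frac{k'}{d'}\Big)\ge\frac{\log2}5\,d\log\Big(1+\frac{k'}d\Big)\ge\frac{\theta\log2}5\,d\log\Big(1+\frac kd\Big).
\]

\textbf{Step 2: A rounding map.} For the upper bound, it suffices to achieve the error $K\varepsilon$, because replacing $\varepsilon$ by $\varepsilon/K$ changes $d\log(1+k/d)$ by a bounded factor. If $d\ge k$, then $k\log2\le d\log(1+k/d)$ and Theorem \ref{thm_upper} applies. Let $d<k$ and $\Sigma\in\mathcal F^s(\ell_p^d)$. We set
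\[
B=\lceil(k/d)^\kappa\rceil,\qquad\ell=2\Lambda/B,\qquad h=\varepsilon^6.
\]
Then, $d^{-\kappa}/B\le\varepsilon$, $d\le1/\varepsilon$ and $Bd\le2/\varepsilon$. Therefore, Proposition \ref{prop_sketch} can be used with $d$ pieces and mesh size $h$, both for the length $\Lambda$ and for the length $\ell$.

For the length $\Lambda$, the points $\psi_q(x_0)$ form a set $\mathcal C$ with $\#\mathcal C\le\ee^{Kd}\varepsilon^{-K}$. By \eqref{mean}, every point $\Phi_w(x_0)$ with $h|w|\le\Lambda$ is within $\omega:=Kd^{-\kappa}$ of $\mathcal C$. For $i\ge0$, we cover each ball of radius $2^i\omega$ around a point of $\mathcal C$ by at most $(3B^2)^d$ balls of radius $2^i\omega/B^2$. Let $\mathcal D_i$ be the set of their centers. For $z\in\ell_p^d$, let $i(z)$ be the least $i\ge0$ with $\dist(z,\mathcal C)\le2^i\omega$, and let $\rd(z)$ be a nearest point in $\mathcal D_{i(z)}$. Then,
\begin{align}\label{round}
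\|\rd(z)-z\|\le B^{-2}\max\{\omega,2\dist(z,\mathcal C)\}\le2B^{-2}\big(\omega+\|z-\Phi_w(x_0)\|\big)
\end{align}
whenever $h|w|\le\Lambda$.

\textbf{Step 3: Upper bound.} A word with $h|w|\le\Lambda$ splits into at most $B$ blocks $w^1,w^2,\dots$ of $\lfloor\ell/h\rfloor$ letters, the last of which may be shorter. On each block, we run an independent copy of the automaton for the length $\ell$, and we now write $\psi_q$ for its maps. We define $\hat x^0=x_0$ and $\hat x^j=\rd(\psi_{q(w^j)}(\hat x^{j-1}))$. Further, let
\[
\mathcal E_j=\|\hat x^j-\Phi_{w^1\cdots w^j}(x_0)\|,\qquad\zeta_j=\|\psi_{q(w^j)}(\hat x^{j-1})-\Phi_{w^j}(\hat x^{j-1})\|.
\]
By \eqref{flow} and \eqref{round},
\[
\mathcal E_j\le(1+2B^{-2})\big(\ee^{L\ell}\mathcal E_{j-1}+\zeta_j\big)+2B^{-2}\omega,\quad\text{so that}\quad\mathcal E_j\le K\Big(\sum_{i\le j}\zeta_i+\frac\omega B\Big).
\]
We apply \eqref{mean} conditionally on $\hat x^{j-1}$ and use $s\ge1$. This gives $\Ex\,\zeta_j\le KB^{-2}d^{-\kappa}$, and hence $\Ex\,\mathcal E_j\le Kd^{-\kappa}/B\le K\varepsilon$. By \eqref{sure}, we also have $\zeta_j\le KB^{-2}$ and $\mathcal E_j\le K$ almost surely. Every point $z$ that is rounded is thus within $K$ of $\mathcal C$, and so $i(z)\le Kd$.

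The whole procedure is an automaton. Its state consists of the rounded point at the beginning of the current block, the state of the running copy and the number of letters read. It ignores input beyond $\Lambda/h$ letters. It has at most $\ee^{Kd}\varepsilon^{-K}(3B^2)^d$ reachable states, and each of them determines the current point $\hat x^j$. Proposition \ref{prop_real} yields a bilinear system with error $K\varepsilon$ whose order $r$ satisfies
\[
\log r\le K\big(d+\log k+d\log B\big)\le K\,d\log(1+k/d).
\]
In the last inequality, we used $d<k$, $1+k\le(1+k/d)^d$ and $B\le2(k/d)^\kappa$.
\end{proof}

\begin{remark}
\begin{itemize}
\item For $d<\varepsilon^{-1/\kappa}$, the model in Theorem \ref{thm_finite} depends on $\Sigma$, and we do not claim \eqref{main2} for $r_{\univ}$. The lower bounds use outputs that are merely Lipschitz, also when $s\ge2$. They are worst-case statements, so particular systems can have much smaller models.
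\item In the experiment of \cite[Section 5.2]{RW}, the signature model with $m=2$ and $N=5$ is reduced from order $364$ to $26$ essentially without error. This is possible for every scalar output. Indeed, the Hankel matrix of the generating series of $CS^N$ vanishes at multi-indices $(I,I')$ with $|I|+|I'|>N$. Its rank is therefore at most $n_j+n_{N-1-j}$ for $0\le j<N$, with $n_j$ as in Section \ref{sec_found}, and this rank is the minimal order of an exact realization \cite{Fliess}. For $j=2$, the bound is $13+13$. In general, this bound only halves the logarithm of the order, whereas Corollary \ref{cor_sig} lowers the exponent whenever $\kappa>1$.
\end{itemize}
\end{remark}

\appendix
\section{Proofs of Section \ref{sec_found}}

\subsection{Proof of Lemma \ref{lem_net}}\label{app_net}

Let $\mathcal N$ be a maximal subset of $\Gamma_{2M}$ such that $\nu^{-1}\nu'\notin\Gamma_M$ for distinct $\nu,\nu'\in\mathcal N$. The set $\Gamma_M$ is closed under inversion. By maximality, each $g\in\Gamma_{2M}$ therefore satisfies $g^{-1}\nu\in\Gamma_M$ for some $\nu\in\mathcal N$, which provides $\rho(g)$. The sets $\nu\Gamma_{\lfloor M/2\rfloor}$, $\nu\in\mathcal N$, are disjoint and contained in $\Gamma_{3M}$. By \eqref{growth}, $\#\mathcal N\le\#\Gamma_{3M}/\#\Gamma_{\lfloor M/2\rfloor}\le K$.\qed

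\subsection{Proof of Lemma \ref{lem_taylor}}\label{app_taylor}

Let $n=|\pi|$, let $\gamma$ be the polygon of $\pi$, and let $z_t$ be the solution that defines $\Phi_\pi(z)$. For $1\le|I|\le s-1$, the chain rule gives
\[
V_I(z_t)=V_I(z)+h\sum_{i=0}^m\int_0^tV_{(i,I)}(z_{t'})\dd\gamma_i(t').
\]
We insert this identity $s-1$ times into the integral equation for $z_t$ and apply Fubini's theorem. The result is
\begin{align}\label{rem}
\Phi_\pi(z)-z-P(z,S(\pi))=h^s\int_0^n\big(V_s(z_t)-V_s(z)\big)\beta(t)\dd t,
\end{align}
where $\beta(t):=\dot\gamma(t)\otimes\gamma^{(s-1)}_{t,n}=-\frac{\mathrm d}{\mathrm dt}\gamma^{(s)}_{t,n}$ satisfies $|\beta(t)|_1\le(3M)^{s-1}$. For $i\le n$, write $\xi(\pi,i)=(a_i,b_i)$. Then,
\[
a_i=\frac{\gamma(i-1)}M,\qquad b_i=3M^{1-s}\int_{i-1}^i\beta(t)\dd t,
\]
which shows that $\xi(\pi,i)\in\Xi$. For $t\in[i-1,i]$, we have
\[
\|z_t-z-\delta V_1(z)a_i\|\le9L^2\delta^2+Lh\le K\delta^2.
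\]
Replacing $z_t$ by $z+\delta V_1(z)a_i$ on each such interval changes the right-hand side of \eqref{rem} by at most $Kh^s(3M)^s\delta^2\le K\delta^{s+2}$. Since $h^s\int_{i-1}^i\beta(t)\dd t=\delta^sb_i/(3M)$, the modified integral equals $\frac1{3M}\sum_{i=1}^{3M}G(z,\xi(\pi,i))$.\qed

\end{document}
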